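\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\Var}{Var}
\newcommand{\eqd}{\stackrel{d}{=}}

\title{Identifiability of independent amplitude and phase\\ in ergodic forward-rotating cyclical processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stationary time series can be written as $y_t=R_t\sin\theta_t$ in infinitely many ways, so its amplitude and phase are ambiguous. We prove that independence removes this ambiguity for cycles that rotate forward. Suppose that $\{R_t\}$ is positive, stationary and independent of the phase, that the phase increments are stationary with values in $[0,\pi]$, and that the initial phase is uniform and independent of them. If $\{y_t\}$ is ergodic, then its law determines the entire laws of both hidden processes. No parametric form, moment condition, smoothness or slow variation is needed. Positivity, independence, ergodicity and the condition on the initial phase cannot be dropped, and the interval $[0,\pi]$ cannot be enlarged at either end. Under the same assumptions, both laws remain identified in Gaussian white noise of unknown variance, and they can be estimated consistently from one trajectory. We also give a continuous-time version, and we show that Lenart's cycle with a positive amplitude and an integrated Gaussian phase is identifiable within its own class.
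\end{abstract}

\section{Introduction}

Cyclical time series are commonly described by how large their oscillations are and how fast they run. Neither quantity is observed. The data consist of one sequence $\{y_t\}$, whereas the description
\begin{equation}
y_t=R_t\sin\theta_t
\label{eq:model}
\end{equation}
involves two, the \emph{amplitude process} $\{R_t\}$ and the \emph{phase process} $\{\theta_t\}$. A statement such as ``the amplitude is persistent'' therefore has empirical content only if the model singles out one law for the pair. This paper gives nonparametric conditions under which it does. Subsection 1.1 recalls the relevant models and Subsection 1.2 states the problem. Subsection 1.3 discusses earlier approaches, Subsection 1.4 presents our contribution, and Subsection 1.5 gives the plan of the paper.

Throughout, \emph{stationary} means strictly stationary. The \emph{law} of a process is the family of all its finite-dimensional distributions, and $\eqd$ denotes equality of laws. A stationary process is \emph{ergodic} if its law is not a nontrivial mixture of two different stationary laws. Time runs over $\mathbb Z$, except in Theorem \ref{th:continuous}.

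\subsection{Processes review}

The standard stationary models of a cycle are Gaussian. They include the stochastic cycle of \citet{Harvey1985}, its higher-order version \citep{HarveyTrimbur2003}, the GARMA model \citep{Woodward1998} and the fractional sinusoidal waveform process \citep{Proietti2024}. Such a cycle can be written as $y_t=\alpha_t\cos\lambda t+\beta_t\sin\lambda t$ with a stationary Gaussian pair $[\alpha_t\ \beta_t]$, and its amplitude is taken to be $(\alpha_t^2+\beta_t^2)^{1/2}$.

\citet{Lenart2024} pointed out that this fixes the ratio of the amplitude's mean to its standard deviation at $\sqrt{\pi/(4-\pi)}$. He proposed instead
\begin{equation}
y_t=(a+A_t)\sin[\lambda(t+P_t)],
\label{eq:lenart}
\end{equation}
where $\{A_t\}$ and $\{P_t\}$ are independent and $\{P_t\}$ is a Gaussian ARIMA$(p,1,q)$ process, and he derived its moments. A variant with a single source of error was applied to business cycles by \citet{LKW2024}. Latent amplitude and phase processes also underlie the demodulation method of \citet{TurnerSahani2011} and the oscillation processes of \citet{Dahlhaus2017}.

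\subsection{The ambiguity of amplitude and phase}

As \citet[Subsection 1.2]{Lenart2024} stresses, every companion process $\{y_t^*\}$ gives an amplitude $(y_t^2+y_t^{*2})^{1/2}$ for the same observations. Model (\ref{eq:lenart}) was proposed partly in response to this. It leaves open whether two such specifications can generate the same law of $\{y_t\}$. More generally, one may ask whether the independence of amplitude and phase is enough to make them well defined.

Taking logarithms shows the difficulty:
\begin{equation}
\log|y_t|=\log R_t+\log|\sin\theta_t|.
\label{eq:log}
\end{equation}
At a single time the phase is uniform, so the last term has a known distribution, and the distribution of $R_t$ follows by ordinary deconvolution. At two or more times both terms have unknown joint distributions. The dynamics of the amplitude must then be recovered by a blind deconvolution, and such problems usually have many solutions.

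\subsection{Other approaches to the ambiguity}

The classical approach adopts a convention. Following \citet{Gabor1946}, one takes $\{y_t^*\}$ to be the Hilbert transform of $\{y_t\}$; see \citet{Picinbono1997}, \citet{KumaresanRao1998} and \citet{Cohen1999}. The resulting amplitude is in general different from the process $\{R_t\}$ that generated the data.

A second approach restricts the trajectories. \citet{GentonHall2007} use parametric amplitude and phase functions. \citet{Daubechies2011} consider slowly varying ones, with $|R'|\le\epsilon\theta'$ and $|\theta''|\le\epsilon\theta'$. For this class, \citet{ChenChengWu2014} prove that two representations of the same function agree up to an error of order $\epsilon$, and \citet{Kowalski2018} extend this to faster changes of frequency. These results concern individual trajectories, but the uniqueness is approximate and requires a separation of time scales.

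The closest probabilistic work is that of \citet{Dahlhaus2017}, who replace the sine by an unknown periodic pattern. Their identifiability theory concerns this pattern and the parameters of the phase process. We keep the sinusoidal pattern, and take as unknowns the whole law of the amplitude process and the whole law of the phase process. We know of no earlier exact identifiability theorem for this pair.

\subsection{Main result}

Let $\{R_t\}$ be positive, stationary and independent of $\{\theta_t\}$. Let the increments $\theta_t-\theta_{t-1}$ be stationary with values in $[0,\pi]$, and let $\theta_0$ be uniform and independent of them. Theorem \ref{th:main} states:
\begin{quote}
\emph{If $\{y_t\}$ is ergodic, then its law determines the law of $\{(R_t,\theta_t)\}$.}
\end{quote}
The amplitude may fluctuate faster than the cycle itself and may have no moments. Neither hidden process has to be Markov or mixing. The restriction on the increments says that the cycle never runs backwards and is sampled at least twice per turn.

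The proof has two main steps. First, an exact identity between the sign changes and the magnitudes of $\{y_t\}$ shows, with the help of ergodicity, that two candidates for the last term in (\ref{eq:log}) have a symmetrically distributed difference. Second, Liouville's theorem shows that this symmetry forces them to have the same law.

Several ingredients have precedents. Averaging a holomorphic function over a common uniform angle was used by \citet{PillaiMeng2016} to obtain Cauchy distributions. Deconvolution through the argument of a characteristic function appears in \citet{DelaigleHall2016}, where a symmetric error is assumed. The Liouville step is a Wiener--Hopf argument, related to the reconstruction of minimum-phase signals (see \citealp{Hayes1980}). Our treatment of noise follows the scheme of \citet{Schwarz2010}, who exclude a Gaussian component from the signal and then use minimum distance estimation.

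\subsection{Article structure}

Section 2 contains the identity, the uniqueness theorem, the counterexamples, and the extensions to continuous time and noisy observations. Section 3 treats the Gaussian cycle models and model (\ref{eq:lenart}), whose phase increments are unbounded. Section 4 constructs a strongly consistent estimator. All theorems are proved in the Appendix.

\section{Theoretical results}

\subsection{Cycles and their sign changes}

Write $\omega_t=\theta_t-\theta_{t-1}$ for the phase increments.

\begin{assumption}\label{as:cycle}
The pair $(R,\theta)=\{(R_t,\theta_t):t\in\mathbb Z\}$ has the following properties:
\begin{itemize}
\item[i)] $\{R_t\}$ is stationary and $R_t>0$ almost surely;
\item[ii)] $\{\omega_t\}$ is stationary, and $\theta_0$ is uniform on $[0,2\pi)$ and independent of $\{\omega_t\}$;
\item[iii)] $\{R_t\}$ and $\{\theta_t\}$ are independent.
\end{itemize}
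\end{assumption}

\begin{definition}
A pair satisfying Assumption \ref{as:cycle} is called a \emph{cycle}, and it \emph{generates} the process (\ref{eq:model}). It is a \emph{forward cycle} if $0\le\omega_t\le\pi$ almost surely.
\end{definition}

For a cycle, each $\theta_t$ is uniform modulo $2\pi$ and, modulo $2\pi$, independent of the increments. Hence $\{y_t\}$ is stationary and $y_t\ne0$ almost surely.

\begin{remark}
Condition ii) arises naturally from the usual requirements on $[\alpha_t\ \beta_t]$. Put $Z_t=e^{i\lambda t}(\beta_t+i\alpha_t)=y_t^*+iy_t$. If both $\{Z_t\}$ and $[\alpha_t\ \beta_t]$ are stationary, a shift by one time unit gives $\{Z_t\}\eqd\{e^{i\lambda}Z_t\}$. For irrational $\lambda/\pi$, the law of $\{Z_t\}$ is then invariant under all rotations, a property known as circularity \citep{Picinbono1994}. If $Z_t\neq0$, this makes $\arg Z_0$ uniform and independent of the increments $\arg(Z_t/Z_{t-1})$.
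\end{remark}

Define the counting process of sign changes by $N_0=0$ and $N_t-N_{t-1}=\mathbb I\{y_{t-1}y_t<0\}$. For a forward cycle, $\lfloor\theta_t/\pi\rfloor$ increases by $0$ or $1$ at each step, and its parity gives the sign of $y_t$. Therefore
\begin{equation}
N_t=\lfloor\theta_t/\pi\rfloor-\lfloor\theta_0/\pi\rfloor\quad\text{almost surely.}
\label{eq:N}
\end{equation}
Thus $\pi N_t$ is a rounded version of the phase advance. In the following identity, the rounding error cancels exactly against the term $\log|\sin\theta_t|$.

\begin{theorem}\label{th:identity}
Let $\{y_t\}$ be generated by a forward cycle. For any times $t_1,\dots,t_n$ and real numbers $u_1,\dots,u_n$ with $\sum_ju_j=0$,
\begin{equation}
E\exp\Big\{\sum_ju_j\big(\pi N_{t_j}+i\log|y_{t_j}|\big)\Big\}
=E\exp\Big\{\sum_ju_j\theta_{t_j}\Big\}\;E\exp\Big\{i\sum_ju_j\log R_{t_j}\Big\}.
\label{eq:identity}
\end{equation}
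\end{theorem}

The left-hand side depends only on the law of $\{y_t\}$, and the first factor on the right is positive. So the observations determine the argument of the characteristic function of the log-amplitude increments, wherever it is nonzero. Its modulus is still confounded with the phase.

\subsection{Uniqueness of the amplitude and the phase}

The next result supplies the missing information.

\begin{theorem}\label{th:rigid}
Let $\xi$ and $\tilde\xi$ be independent random vectors in $\mathbb R^n$. Suppose that every coordinate of each is distributed as $\log|\sin U|$, with $U$ uniform on $[0,2\pi)$. If $\tilde\xi-\xi\eqd\xi-\tilde\xi$, then $\xi\eqd\tilde\xi$.
\end{theorem}

No assumption is made about the dependence between coordinates. The form of the marginal distribution matters: the difference of any two independent centered Gaussian vectors is symmetric. We can now state the main result.

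\begin{theorem}\label{th:main}
Let two forward cycles $(R,\theta)$ and $(\tilde R,\tilde\theta)$ generate processes with the same law. If this law is ergodic, then $(R,\theta)\eqd(\tilde R,\tilde\theta)$.
\end{theorem}

In this class, every distributional feature of the amplitude or the phase is thus a function of the law of the observations. So is the conditional distribution of $(R,\theta)$ given $\{y_t\}$, which is the object needed for extracting the amplitude or dating the cycle. The theorem does not say that the hidden trajectories can be recovered without error.

\begin{remark}
The proof uses stationarity and ergodicity only to show that
\begin{equation}
\frac1L\sum_{t=1}^L\log|\sin\theta_t|\longrightarrow-\log2\quad\text{in probability.}
\label{eq:average}
\end{equation}
Both assumptions can be omitted if (\ref{eq:average}) is assumed for the two phases. This covers, for example, trending amplitudes.
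\end{remark}

\subsection{Necessity of the assumptions}

Each example below gives two representations of one law with different amplitude laws, and violates only the stated assumption. A \emph{random walk phase} has an independent uniform initial value and IID increments with a density. It is mixing modulo $2\pi$, so $\{y_t\}$ is ergodic in examples A--D. We use the fact that, under Assumption \ref{as:cycle} ii), the lag-one autocorrelation of $\sin^2\theta_t$ equals $E\cos2\omega_1$.

\begin{itemize}
\item[A.] \emph{Positivity.} Let $\theta$ and $\tilde\theta$ be independent random walk phases with increments in $[0,\pi]$ and $E\cos2\omega_1\ne E\cos2\tilde\omega_1$. In $y_t=\sin\theta_t\sin\tilde\theta_t$, either factor can serve as a signed amplitude. Even the squares of these two amplitudes have different laws.

\item[B.] \emph{The initial phase.} Let $\theta$ be a random walk phase with increments in $[\pi/4,3\pi/4]$, and let $\{R_t\}$ be an independent IID sequence, uniform on $[c,1]$. Define $\tilde\theta_t$ in the same interval $[k\pi/2,(k+1)\pi/2]$ as $\theta_t$ by $\sin\tilde\theta_t=R_t\sin\theta_t$. For $c<1$ close to $1$, the increments of $\tilde\theta$ are stationary and lie in $[0,\pi]$. The same process now has the constant amplitude $1$, but $\tilde\theta_0$ is not uniform.

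\item[C.] \emph{Independence.} Let $\theta$ and $\psi$ be independent random walk phases with increments uniform on $[\pi/4,3\pi/4]$, and put $Z_t^\pm=e^{i\theta_t}\pm\frac13e^{\pm i\psi_t}$. Both processes are stationary and circular, and both have the imaginary part $y_t=\sin\theta_t+\frac13\sin\psi_t$. Their phase increments lie in $[0,\pi]$, because $2\arcsin\frac13<\pi/4$. However,
\[
|Z_t^\pm|^2=\tfrac{10}9\pm\tfrac23\cos(\theta_t\mp\psi_t)
\]
has lag-one autocorrelation $\pm8/\pi^2$. The squared amplitude is strongly persistent in one representation and strongly alternating in the other.

\item[D.] \emph{The interval $[0,\pi]$.} Fix $\eta\in(0,1)$. Let $\theta$ be a random walk phase with $\omega_t=\zeta_t+\pi B_t$, where $\zeta_t$ is uniform on $[0,\eta]$ and $B_t$ is an independent fair $0$--$1$ variable. Define $\tilde\theta$ independently in the same way, with $\eta/2$ in place of $\eta$. The signs of $\sin\theta_t$ are IID, fair and independent of $\{|\sin\theta_t|\}$, and likewise for $\tilde\theta$. Hence
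\begin{equation}
\{|\sin\tilde\theta_t|\sin\theta_t\}\eqd\{|\sin\theta_t|\sin\tilde\theta_t\}.
\label{eq:swap}
\end{equation}
The two amplitudes have different laws, since $\sin(2\eta)/(2\eta)\ne\sin(\eta)/\eta$. All increments lie in $[0,\pi+\eta]$. Replacing $\zeta_t$ by $-\zeta_t$ in both phases gives an example in $[-\eta,\pi]$.

\item[E.] \emph{Ergodicity.} Let $\omega_t=\delta$ for odd $t$ and $\omega_t=\pi-\delta$ for even $t$, where $\delta\eqd\pi-\delta$, and take an independent uniform $\theta_0$. Then $\sin\theta_{t+2}=-\sin\theta_t$. The maps $(\theta_0,\delta)\mapsto(\theta_0+\pi,\delta)$ and $(\theta_0,\delta)\mapsto(-\theta_0,\pi-\delta)$ show that the signs at times $0$ and $1$ are fair, independent, and independent of $\{|\sin\theta_t|\}$. So (\ref{eq:swap}) holds for any two independent phases of this kind. Taking $\delta=\pi/2$ and $\tilde\delta$ uniform on $\{\pi/4,3\pi/4\}$ gives different amplitude laws.
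\end{itemize}

\subsection{Continuous time and noisy observations}

In continuous time no zero crossing is missed, and no upper bound on the speed of the phase is needed.

\begin{theorem}\label{th:continuous}
Consider pairs $\{(R_t,\theta_t):t\in\mathbb R\}$ with the following properties. The process $R$ is stationary, positive and independent of $\theta$. The process $\theta$ has continuous nondecreasing trajectories and stationary increments, and $\theta_0$ is uniform on $[0,2\pi)$ and independent of the increments. If two such pairs generate the same ergodic law of $\{R_t\sin\theta_t\}$, then they have the same law.
\end{theorem}

Additive noise hides the sign changes on which Theorem \ref{th:identity} relies. Gaussian noise can nevertheless be separated from a forward cycle.

\begin{theorem}\label{th:noise}
Let $\{y_t\}$ and $\{\tilde y_t\}$ be generated by forward cycles, with $\{y_t\}$ ergodic. Suppose that $\{y_t+g_t\}\eqd\{\tilde y_t+\tilde g_t\}$, where $g$ is independent of $(R,\theta)$ and $\tilde g$ is independent of $(\tilde R,\tilde\theta)$. Assume one of the following:
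\begin{itemize}
\item[i)] $g$ and $\tilde g$ are zero-mean Gaussian white noises with variances $\sigma^2,\tilde\sigma^2\ge0$;
\item[ii)] $g$ and $\tilde g$ are arbitrary Gaussian processes, and $\log Ee^{uR_0}$ and $\log Ee^{u\tilde R_0}$ are $o(u^2)$ as $u\to\infty$.
\end{itemize}
Then $(R,\theta,g)\eqd(\tilde R,\tilde\theta,\tilde g)$.
\end{theorem}

Part i) places no restriction on the distribution of the amplitude. It holds even if $R_t$ is Rayleigh, in which case every single observation is Gaussian. Part ii) applies to all bounded amplitudes, and $g$ may then include a Gaussian trend and seasonal component.

\section{Consequences for existing cyclical processes}

In this section the phase increments are not restricted to $[0,\pi]$.

\subsection{Gaussian cycle models}

The first two moments of the amplitude process satisfy explicit formulae. These also separate cycles with independent amplitude and phase from the classical models.

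\begin{theorem}\label{th:moments}
Let $\{y_t\}$ be generated by a cycle, with $Ey_0^2<\infty$.
\begin{itemize}
\item[i)] We have $ER_0=\frac\pi2E|y_0|$. At every lag $\tau$ with $E(y_0y_\tau)\ne0$,
\begin{equation}
E(R_0R_\tau)=\frac{2\,E(y_0y_\tau)\,E|y_0|}{E(y_0\sgn y_\tau)}.
\label{eq:acf}
\end{equation}
\item[ii)] If $\{y_t\}$ is Gaussian and ergodic, then it is a white noise.
\end{itemize}
\end{theorem}

The Gaussian models of Subsection 1.1 have spectral densities and are therefore ergodic. Unless they reduce to white noise, none of them has a representation satisfying Assumption \ref{as:cycle}. Part ii) rests on the Gaussian regression identity of \citet{Bussgang1952}.

\subsection{The cycle with an integrated Gaussian phase}

The level of a two-sided integrated process is not defined by its ARIMA equation. We therefore read (\ref{eq:lenart}) as $\theta_t=\theta_0+\lambda(t+P_t-P_0)$ with an independent uniform $\theta_0$. The increments then form a Gaussian ARMA process with mean $\lambda$. They can leave $[0,\pi]$, so (\ref{eq:N}) fails and a separate argument is needed.

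\begin{theorem}\label{th:gauss}
Consider cycles whose increments $\{\omega_t\}$ form a Gaussian process with mean in $(0,\pi]$, positive variance and a spectral density. If two such cycles generate processes with the same law, then they have the same law.
\end{theorem}

Thus, whenever $a+A_t$ is positive and stationary, model (\ref{eq:lenart}) identifies $\lambda$, the law of the increments of $\{P_t\}$ and the entire law of $\{a+A_t\}$. This includes the log-normal and gamma amplitudes suggested by \citet{Lenart2024}. Here uniqueness is asserted only among cycles with Gaussian increments. Amplitudes that can change sign, such as a Gaussian $a+A_t$, are not covered.

\section{Estimation from a single trajectory}

Suppose that we observe $x_t=R_t\sin\theta_t+\sigma\varepsilon_t$ for $t=1,\dots,T$, where $(R,\theta)$ is a forward cycle and $\{\varepsilon_t\}$ is an independent standard Gaussian white noise. The parameter is $\vartheta=(P_R,P_\omega,\sigma)$. Here $P_R$ is any stationary law on $(0,\infty)^{\mathbb Z}$, $P_\omega$ is any stationary law on $[0,\pi]^{\mathbb Z}$, and $\sigma\ge0$. Laws carry the topology of weak convergence on $\mathbb R^{\mathbb Z}$, and $d$ is a metric for it. Let $Q_\vartheta$ denote the law of $\{x_t\}$.

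The parameter space is separable, so we can fix a dense sequence $\vartheta^1,\vartheta^2,\dots$ in it. Let $\hat Q_T$ put mass $1/T$ on each of the $T$ shifts of the periodic extension of $x_1,\dots,x_T$. Define $\hat\vartheta_T$ as the first $\vartheta^j$ such that
\begin{equation}
d(Q_{\vartheta^j},\hat Q_T)<\inf_kd(Q_{\vartheta^k},\hat Q_T)+1/T.
\label{eq:estimator}
\end{equation}

\begin{theorem}\label{th:estimation}
For every $\vartheta$ under which $\{R_t\sin\theta_t\}$ is ergodic, $\hat\vartheta_T\to\vartheta$ almost surely.
\end{theorem}

One estimator therefore recovers the noise level and all finite-dimensional distributions of the amplitude and of the phase increments, over this whole class. We make no claim about its rate of convergence or its computational cost. The corresponding uniqueness question for a sum of several cycles is not settled here.

\section*{Appendix}

Put $\ell_t=\log|\sin\theta_t|$ and $S_t=\sgn y_t=\sgn\sin\theta_t$, and write $S=\{S_t\}$. A tilde marks quantities belonging to the second cycle. Let
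\[
\mathcal D_n=\Big\{s\in\mathbb C^n:\sum_j|\re s_j|<1\Big\}.
\]
Given times $t_1,\dots,t_n$, not necessarily distinct, and a bounded measurable function $b$ of the sign sequence, define
\[
M_b(s)=E\Big[b(S)\exp\sum_js_j\ell_{t_j}\Big],\qquad M(s)=E\exp\sum_js_j\ell_{t_j},\qquad
\rho(u)=E\exp\Big\{i\sum_ju_j\log R_{t_j}\Big\}.
\]
If $\sum_j|\re s_j|\le\kappa<1$, then $|\exp\sum_js_j\ell_{t_j}|\le\sum_j|\sin\theta_{t_j}|^{-\kappa}$, which is integrable. So $M_b$ and $M$ are holomorphic on the convex domain $\mathcal D_n$. For a single time, $M$ equals
\begin{equation}
m(z)=\frac1{2\pi}\int_0^{2\pi}|\sin v|^z\,dv=\frac{\Gamma\big(\frac{1+z}2\big)}{\sqrt\pi\,\Gamma\big(1+\frac z2\big)},\qquad\re z>-1.
\label{eq:m}
\end{equation}
We repeatedly use the identity theorem in the following form: a holomorphic function on a domain in $\mathbb C^n$ vanishes identically if it vanishes on a nonempty open subset of $\mathbb R^n$ or of $i\mathbb R^n$.

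\begin{lemma}\label{lem:mean}
For $c\in\mathbb R^n$ and $s\in\mathcal D_n$ with $\sum_js_j=0$,
\[
\frac1{2\pi}\int_0^{2\pi}\exp\Big\{\sum_js_j\Big(\log|\sin(v+c_j)|-i\pi\Big\lfloor\frac{v+c_j}\pi\Big\rfloor\Big)\Big\}dv=\exp\Big\{-i\sum_js_jc_j\Big\}.
\]
\end{lemma}

\begin{proof}
With the principal logarithm, $F(\zeta)=\exp\sum_js_j\Log(1-\zeta e^{2ic_j})$ is holomorphic in the unit disc, and $F(0)=1$. Hence the mean of $F(re^{2iv})$ over $v$ equals $1$ for every $r<1$. Since $|\sin x|\le|1-re^{2ix}|\le2$ and $|\arg(1-re^{2ix})|\le\pi/2$, we have
\[
|F(re^{2iv})|\le C\sum_j|\sin(v+c_j)|^{-\kappa},\qquad\kappa=\sum_j|\re s_j|<1,
\]
with $C$ independent of $r$. By dominated convergence, the mean also equals $1$ for $r=1$. For $x\notin\pi\mathbb Z$,
\[
\Log(1-e^{2ix})=\log2+\log|\sin x|+i\big(x-\pi\lfloor x/\pi\rfloor-\pi/2\big).
\]
Substitute $x=v+c_j$. The terms $\log2$, $iv$ and $-i\pi/2$ disappear because $\sum_js_j=0$, and the claim follows.
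\end{proof}

\begin{proof}[Proof of Theorem \ref{th:identity}]
Condition on the increments and apply Lemma \ref{lem:mean} with $v=\theta_0$ and $c_j=\theta_{t_j}-\theta_0$. By (\ref{eq:N}), for $s\in\mathcal D_n$ with $\sum_js_j=0$,
\begin{equation}
E\exp\sum_js_j(\ell_{t_j}-i\pi N_{t_j})=\varphi(s),\qquad\text{where }\ \varphi(s)=E\exp\Big\{-i\sum_js_j\theta_{t_j}\Big\}.
\label{eq:key}
\end{equation}
Take $s=iu$, multiply by $\rho(u)$, and use (\ref{eq:log}) and the independence of $R$ and $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rigid}]
We use induction on $n$. The case $n=1$ is trivial. For $n\ge2$, the last $n-1$ coordinates satisfy the hypothesis, so we may assume that $(\xi_2,\dots,\xi_n)\eqd(\tilde\xi_2,\dots,\tilde\xi_n)$.

The functions $G(s)=Ee^{s\cdot\xi}$ and $\tilde G(s)=Ee^{s\cdot\tilde\xi}$ are holomorphic on $\mathcal D_n$. The symmetry assumption gives $\tilde G(s)G(-s)=\tilde G(-s)G(s)$ on $i\mathbb R^n$, and hence on $\mathcal D_n$. For $D=\tilde G-G$ this reads
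\begin{equation}
D(s)G(-s)=D(-s)G(s).
\label{eq:reflect}
\end{equation}
Write $s=(z,w)$ with $w=(w_2,\dots,w_n)$. For $|\re z|<1$ and small $w$ we have $D(z,w)=\sum_kd_k(z)w^k$, where $k=(k_2,\dots,k_n)$ is a multi-index and
\[
d_k(z)=\frac1{k!}\Big(E\Big[e^{z\tilde\xi_1}\prod_{j\ge2}\tilde\xi_j^{k_j}\Big]-E\Big[e^{z\xi_1}\prod_{j\ge2}\xi_j^{k_j}\Big]\Big).
\]
All coordinates have moments of every order. By H\"older's inequality, $d_k$ is therefore holomorphic on the whole half-plane $\re z>-1$. It is bounded on $\re z\ge0$, because $\xi_1,\tilde\xi_1\le0$. The induction hypothesis gives $d_k(0)=0$.

Suppose that $D\not\equiv0$, and choose $k$ of the smallest total degree $|k|$ with $d_k\not\equiv0$. Since $G(z,0)=m(z)$, comparing the coefficients of $w^k$ in (\ref{eq:reflect}) yields
\begin{equation}
d_k(z)\,m(-z)=(-1)^{|k|}d_k(-z)\,m(z),\qquad|\re z|<1.
\label{eq:lowest}
\end{equation}
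By (\ref{eq:m}), $m$ has no zeros in $\re z>-1$. By Stirling's formula, $|m(z)|\ge c(1+|z|)^{-1/2}$ on $\re z\ge0$ for some $c>0$. So $h=d_k/m$ is holomorphic on $\re z>-1$ and is $O((1+|z|)^{1/2})$ on $\re z\ge0$.

By (\ref{eq:lowest}), the formula $h(z)=(-1)^{|k|}h(-z)$ extends $h$ to an entire function, which satisfies the same bound on all of $\mathbb C$. By Liouville's theorem $h$ is constant. As $h(0)=d_k(0)=0$, we get $d_k\equiv0$, a contradiction. Hence $G=\tilde G$.
\end{proof}

We need two more lemmas for the main theorem.

\begin{lemma}\label{lem:cancel}
Let two cycles generate processes with the same law. Then:
\begin{itemize}
\item[i)] $M_b\tilde M=\tilde M_bM$ on $\mathcal D_n$, for every choice of times and every $b$;
\item[ii)] if $\{\ell_t\}\eqd\{\tilde\ell_t\}$, then $\{R_t\}\eqd\{\tilde R_t\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Computing $E[b(S)\prod_j|y_{t_j}|^{iu_j}]$ in the two representations gives, for $u\in\mathbb R^n$,
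\[
\rho(u)M_b(iu)=\tilde\rho(u)\tilde M_b(iu),\qquad\rho(u)M(iu)=\tilde\rho(u)\tilde M(iu).
\]
Multiply these equations crosswise and cancel $\rho\tilde\rho$, which is nonzero near $u=0$. The identity theorem gives i). In ii) we have $M=\tilde M$. The function $u\mapsto M(iu)$ is real-analytic and equals $1$ at the origin, so it is nonzero on a dense set. Hence $\rho=\tilde\rho$ by continuity.
\end{proof}

\begin{lemma}\label{lem:ergodic}
If a cycle generates an ergodic process, then (\ref{eq:average}) holds.
\end{lemma}

\begin{proof}
By the ergodic theorem, the averages converge to $E(\ell_0\mid\mathcal I)$, where $\mathcal I$ is the invariant $\sigma$-field of $\{\ell_t\}$. Take $A\in\mathcal I$ with $0<P(A)<1$. Conditionally on $A$, or on its complement, $\{\ell_t\}$ is still stationary and independent of $R$. The law of $\{|y_t|\}$ is thus a mixture of two stationary conditional laws. It is ergodic, so it equals both. In particular,
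\[
E(R_0^{iu})\,E(e^{iu\ell_0}\mid A)=E(R_0^{iu})\,E(e^{iu\ell_0}).
\]
Cancel the first factor near $u=0$ and differentiate at $0$. This gives $E(\ell_0\mid A)=E\ell_0=-\log2$ for all such $A$. Therefore $E(\ell_0\mid\mathcal I)=-\log2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Realize the two cycles independently on one probability space.

\emph{Step 1.} Fix times $t_1,\dots,t_n$ and a real $s\in\mathcal D_n$ with $\sum_js_j=0$. The variable $b(S)=\exp\{-i\pi\sum_js_jN_{t_j}\}$ is a bounded function of the signs, and it is the same function for both cycles. By (\ref{eq:key}), $M_b(s)=\varphi(s)$ and $\tilde M_b(s)=\tilde\varphi(s)$. Lemma \ref{lem:cancel} i) gives
\begin{equation}
\varphi(s)\tilde M(s)=\tilde\varphi(s)M(s).
\label{eq:phiM}
\end{equation}
Here $M(s)$ and $\tilde M(s)$ are positive. For small $s$, it follows that $\tilde M(s)/M(s)=|\tilde\varphi(s)|/|\varphi(s)|$. The modulus of a characteristic function is even, so
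\[
\tilde M(s)M(-s)=\tilde M(-s)M(s)
\]
for all small real $s$ with zero sum. By the identity theorem within the complex hyperplane $\sum_js_j=0$, this also holds at $s=iu$ for every real $u$ with zero sum. Consequently,
\begin{equation}
\sum_ju_j(\tilde\ell_{t_j}-\ell_{t_j})\ \text{ has a symmetric distribution whenever }\ \sum_ju_j=0.
\label{eq:symmetric}
\end{equation}

\emph{Step 2.} Let $u\in\mathbb R^n$ be arbitrary. Apply (\ref{eq:symmetric}) to the times $t_1,\dots,t_n,1,\dots,L$. It shows that
\[
\sum_ju_j(\tilde\ell_{t_j}-\ell_{t_j})-\Big(\sum_ju_j\Big)\frac1L\sum_{t=1}^L(\tilde\ell_t-\ell_t)
\]
is symmetric. By Lemma \ref{lem:ergodic}, the second term tends to zero in probability as $L\to\infty$. So the first term is symmetric for every $u$, which means that the vector $(\tilde\ell_{t_j}-\ell_{t_j})_{j\le n}$ is symmetric.

\emph{Step 3.} Theorem \ref{th:rigid} now gives $\{\ell_t\}\eqd\{\tilde\ell_t\}$, and Lemma \ref{lem:cancel} ii) gives $\{R_t\}\eqd\{\tilde R_t\}$.

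\emph{Step 4.} Since $M=\tilde M$, equation (\ref{eq:phiM}) shows that the vectors $(\theta_{t_j}-\theta_{t_1})_{j\ge2}$ and $(\tilde\theta_{t_j}-\tilde\theta_{t_1})_{j\ge2}$ have the same characteristic function near the origin. They are bounded, so they have the same distribution. Thus $\{\omega_t\}\eqd\{\tilde\omega_t\}$. By Assumption \ref{as:cycle}, the laws of $R$ and $\omega$ determine the law of $(R,\theta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:continuous}]
Define $N_t$ by (\ref{eq:N}). By uniform continuity, for all large $k$ the phase advances by less than $\pi$ between neighboring points of the grid $\{jt/2^k:0\le j\le2^k\}$. Almost surely, $|N_t|$ is then the number of sign changes on this grid, and $N_t=|N_t|\sgn t$. So $N_t$ is again a fixed measurable function of the signs. Lemma \ref{lem:cancel} holds unchanged, and so does (\ref{eq:key}) for real $s$. Hence Step 1 above applies.

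The map $t\mapsto\ell_t$ is continuous in probability, and all $\ell_t$ have the same square-integrable distribution. It is therefore continuous in $L^2$. By the mean ergodic theorem, $L^{-1}\int_0^L\ell_t\,dt$ converges in $L^2$ to the conditional expectation of $\ell_0$ given the invariant events. The proof of Lemma \ref{lem:ergodic} shows that this limit is $-\log2$. Approximating the integrals by Riemann sums, we obtain finite sets of times over which the averages of both $\ell_t$ and $\tilde\ell_t$ tend to $-\log2$ in $L^2$. Using these sets in Step 2, and then Step 3, we get $\{\ell_t\}\eqd\{\tilde\ell_t\}$ and $\{R_t\}\eqd\{\tilde R_t\}$.

Finally, $\arcsin e^{\ell_t}$ is the distance from $\theta_t$ to $\pi\mathbb Z$. As $\theta$ is continuous and nondecreasing, the total variation of this distance over $[t',t]$ equals $\theta_t-\theta_{t'}$. The variation is a limit over dyadic grids, so the law of $\{\ell_t\}$ determines the law of the phase increments.
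\end{proof}

\begin{lemma}\label{lem:nonoise}
Let $\{y_t\}$ be generated by a forward cycle. Then $(y_{-1},y_0,y_1)$ is not distributed as the sum of a random vector and an independent $N(0,\sigma^2I_3)$ vector with $\sigma>0$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}
\min(\sin\theta_{-1},\sin\theta_1)\le|\sin\theta_0|.
\label{eq:geometry}
\end{equation}
Let $k\pi$ be a multiple of $\pi$ nearest to $\theta_0$, and put $\delta=|\theta_0-k\pi|\le\pi/2$. If $k$ is odd, then $\theta_1\in[k\pi-\delta,(k+1)\pi+\delta]$, and on this interval the sine is at most $\sin\delta=|\sin\theta_0|$. If $k$ is even, the same is true of $\theta_{-1}\in[(k-1)\pi-\delta,k\pi+\delta]$. This proves (\ref{eq:geometry}).

Suppose now that the lemma fails. Then $y_0$ has a bounded density, and $(y_{-1},y_0,y_1)$ has a continuous, strictly positive density. For $0\le v\le1$ we have $P(|\sin\theta_0|<v)=\frac2\pi\arcsin v\le v$. Fatou's lemma, applied to the bounded quantity $\epsilon^{-1}P(|y_0|<\epsilon)$ as $\epsilon\to0$, gives $E(1/R_0)<\infty$.

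Consider the event $A_\epsilon=\{y_{-1}>1,\ |y_0|<\epsilon,\ y_1>1\}$. By (\ref{eq:geometry}), on this event $1/\max(R_{-1},R_1)<|\sin\theta_0|<\epsilon/R_0$. Conditioning on $R$ and using dominated convergence,
\[
P(A_\epsilon)\le\epsilon\,E\Big[\frac1{R_0}\,\mathbb I\{R_0<\epsilon\max(R_{-1},R_1)\}\Big]=o(\epsilon).
\]
But a continuous positive density gives $P(A_\epsilon)\ge c\epsilon$ for some $c>0$ and all $\epsilon\le1$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:noise}]
Gaussian characteristic functions have no zeros. So it suffices to show that $g\eqd\tilde g$, since then $\{y_t\}\eqd\{\tilde y_t\}$ and Theorem \ref{th:main} applies.

In case i), suppose that $\tilde\sigma>\sigma$. Dividing characteristic functions shows that $\{y_t\}$ is distributed as $\{\tilde y_t\}$ plus an independent Gaussian white noise of variance $\tilde\sigma^2-\sigma^2$. This contradicts Lemma \ref{lem:nonoise}. The case $\sigma>\tilde\sigma$ is excluded in the same way.

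In case ii), the means of $g$ and $\tilde g$ agree because $Ey_t=E\tilde y_t=0$. Fix times $t_j$ and real coefficients $v_j$. By Jensen's and H\"older's inequalities, as $u\to\infty$,
\[
0\le\log E\exp\Big\{u\sum_jv_jy_{t_j}\Big\}\le\log E\exp\Big\{uR_0\sum_j|v_j|\Big\}=o(u^2).
\]
Hence $2u^{-2}\log E\exp\{u\sum_jv_j(y_{t_j}+g_{t_j})\}\to\Var(\sum_jv_jg_{t_j})$. The same holds for the second representation, so the covariances agree as well.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:moments}]
Use the expansion $\sgn\sin v=\frac4\pi\sum_{k\text{ odd}}k^{-1}\sin kv$, where $k\ge1$, and average over $\theta_0$. For odd $k$ this gives
\begin{equation}
E(S_\tau\sin k\theta_0)=\frac2{\pi k}\,E\cos k(\theta_\tau-\theta_0).
\label{eq:odd}
\end{equation}
Put $c_\tau=E\cos(\theta_\tau-\theta_0)$. By independence,
\[
E|y_0|=\tfrac2\pi ER_0,\qquad E(y_0S_\tau)=c_\tau E|y_0|,\qquad E(y_0y_\tau)=\tfrac12c_\tau E(R_0R_\tau).
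\]
This proves i).

For ii), suppose that the autocorrelation $r$ at some lag $\tau\ge1$ is nonzero. Gaussianity gives $E(y_0\mid y_\tau)=ry_\tau$, so $E(y_0S_\tau)=rE|y_0|$. By (\ref{eq:acf}), $E(R_0R_\tau)=2Ey_0^2=ER_0^2$, and therefore $R_\tau=R_0$ almost surely. By stationarity $\{R_t\}$ is periodic, so $\sup_t|y_t|<\infty$ almost surely. This is impossible for an ergodic process with a nondegenerate Gaussian marginal distribution.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:gauss}]
Put $\lambda=E\omega_t$ and $V(\tau)=\Var(\theta_\tau-\theta_0)$. These determine the law of $\theta$. By Lemma \ref{lem:cancel} ii), it suffices to show that $\lambda=\tilde\lambda$ and $V(\tau)=\tilde V(\tau)$ for all $\tau\ge1$.

\emph{Step 1: lags with $\cos\lambda\tau\ne0$.} For the single time $0$ we have $M=\tilde M=m$, so Lemma \ref{lem:cancel} i) gives $M_b=\tilde M_b$ for all $b$. Hence $(\sin\theta_0,S)\eqd(\sin\tilde\theta_0,\tilde S)$. For odd $k$, $\sin kv$ is a polynomial in $\sin v$. By (\ref{eq:odd}),
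\begin{equation}
\cos(k\lambda\tau)\,e^{-k^2V(\tau)/2}=\cos(k\tilde\lambda\tau)\,e^{-k^2\tilde V(\tau)/2},\qquad k=1,3,5,\dots
\label{eq:pairs}
\end{equation}
In particular, $\cos\lambda\tau$ and $\cos\tilde\lambda\tau$ vanish together. Suppose that they do not vanish. By recurrence of rotations, there are odd $k\to\infty$ with $\cos k\lambda\tau\to\cos\lambda\tau\neq0$, so (\ref{eq:pairs}) excludes $\tilde V(\tau)>V(\tau)$. By symmetry $V(\tau)=\tilde V(\tau)$. In either case $\cos\lambda\tau=\cos\tilde\lambda\tau$, and taking $\tau=1$ gives $\lambda=\tilde\lambda$.

\emph{Step 2: two transforms.} For a smooth $2\pi$-periodic function $f$ and $e\in\{0,1\}$, put
\[
J_e[f](z)=\frac1{2\pi}\int_0^{2\pi}|\sin v|^z(\sgn\sin v)^ef(v)\,dv,\qquad\re z>-1.
\]
The integral is unchanged if $f$ is replaced by
\[
f_e(v)=\tfrac14\big[f(v)+f(\pi-v)+(-1)^ef(-v)+(-1)^ef(\pi+v)\big].
\]
We have $f_0(v)=f_0(0)+O(\sin^2v)$ and $f_1(v)=\frac12[f'(0)-f'(\pi)]\sin v+O(|\sin v|^3)$. Therefore
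\[
J_0[f](z)-f_0(0)\,m(z)\qquad\text{and}\qquad J_1[f](z)-\tfrac12[f'(0)-f'(\pi)]\,m(z+1)
\]
extend holomorphically to $\re z>-3$. The continuation of $m$ given by (\ref{eq:m}) has a simple pole at $-1$ and a zero at $-2$. It follows that $J_1[f]$ has at most a simple pole at $z=-2$, which is present exactly when $f'(0)\ne f'(\pi)$. Also, $J_0[f]$ is regular there, with
\begin{equation}
J_0[f](-2)=\frac1{2\pi}\int_0^{2\pi}\frac{f_0(v)-f_0(0)}{\sin^2v}\,dv.
\label{eq:J0}
\end{equation}

\emph{Step 3: lags with $\cos\lambda\tau=0$.} Let $p(v)$, $q(v)$ and $r(v)$ be the conditional expectations of $S_{2\tau}$, $\ell_\tau$ and $S_{2\tau}\ell_\tau$, respectively, given $\theta_0=v$. Since the increments have a nonzero spectral density, the Gaussian vector $(\theta_\tau-\theta_0,\theta_{2\tau}-\theta_0)$ is nondegenerate. So $p$, $q$ and $r$ are smooth periodic functions. Step 1 gives $J_1[p]=J_1[\tilde p]$.

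Apply Lemma \ref{lem:cancel} i) with the times $0,\tau$ and $b(S)=S_0S_{2\tau}$, and differentiate in the second variable at zero. We obtain
\begin{equation}
J_1[p](z)\,J_0[\tilde q-q](z)=m(z)\,J_1[\tilde r-r](z),
\label{eq:poles}
\end{equation}
first for $|\re z|<1$ and then, by continuation, as an identity of meromorphic functions on $\re z>-3$. The right-hand side is regular at $z=-2$.

Since $2\lambda\tau$ is an odd multiple of $\pi$, the Fourier series of $\sgn\sin v$ and $\log|\sin v|$ give
\[
p(v)=-\frac4\pi\sum_{k\text{ odd}}\frac{e^{-k^2V(2\tau)/2}}k\sin kv,\qquad
q(v)=-\log2-\sum_{k\ge1}\frac{(-1)^ke^{-2k^2V(\tau)}}k\cos2kv.
\]
Thus $p'(0)=-p'(\pi)<0$, and $J_1[p]$ has a pole at $-2$. By (\ref{eq:poles}), $J_0[q](-2)=J_0[\tilde q](-2)$.

The mean of $(1-\cos2kv)/\sin^2v$ over a period is $2k$. We also use Gauss's identity $\sum_{k\in\mathbb Z}(-1)^kx^{k^2}=\prod_{k\ge1}(1-x^k)/(1+x^k)$, valid for $|x|<1$. Together with (\ref{eq:J0}), these yield
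\[
J_0[q](-2)=2\sum_{k\ge1}(-1)^ke^{-2k^2V(\tau)}=\prod_{k\ge1}\tanh\big(kV(\tau)\big)-1.
\]
This is strictly increasing in $V(\tau)>0$, and the same formula holds for $\tilde q$. Hence $V(\tau)=\tilde V(\tau)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:estimation}]
By the continuous mapping theorem, $\vartheta\mapsto Q_\vartheta$ is continuous. This remains true on the larger parameter space in which the amplitude may take the value $0$. The product of an ergodic process and an independent IID process is ergodic, so $\{x_t\}$ is ergodic and $\hat Q_T\to Q_\vartheta$ almost surely. Fix a trajectory for which this holds. By continuity and density, the infimum in (\ref{eq:estimator}) is at most $d(Q_\vartheta,\hat Q_T)$. Hence $Q_{\hat\vartheta_T}\to Q_\vartheta$.

Under any parameter, $y_0$ and $\sigma\varepsilon_0$ are independent and symmetric, and $P(|\sin\theta_0|\ge\frac12)=\frac23$. So for every $K>0$,
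\[
P(\sigma|\varepsilon_0|>K)\le2P(|x_0|>K),\qquad\tfrac23P(R_0>2K)\le P(|y_0|>K)\le2P(|x_0|>K).
\]
It follows that the estimated noise levels are bounded and, by stationarity, that the estimated amplitude laws are tight on $[0,\infty)^{\mathbb Z}$. The space $[0,\pi]^{\mathbb Z}$ is compact. Every subsequence of $\hat\vartheta_T$ therefore has a further subsequence converging to some $\vartheta^*=(P_R^*,P_\omega^*,\sigma^*)$ in the larger space, and $Q_{\vartheta^*}=Q_\vartheta$.

Lemma \ref{lem:nonoise}, applied to the true cycle, excludes $\sigma^*>\sigma$. So the noiseless process under $\vartheta^*$ is distributed as $\{y_t+(\sigma^2-\sigma^{*2})^{1/2}\varepsilon_t\}$. Its marginal distribution has no atom at zero. Hence the amplitude under $\vartheta^*$ is positive almost surely, and $\vartheta^*$ defines a forward cycle. Theorem \ref{th:noise} i) gives $\vartheta^*=\vartheta$. Thus the whole sequence converges to $\vartheta$.
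\end{proof}

\begin{thebibliography}{99}

\bibitem[Bussgang(1952)]{Bussgang1952}
Bussgang, J.~J. (1952). Crosscorrelation functions of amplitude-distorted Gaussian signals. Technical Report 216, Research Laboratory of Electronics, MIT.

\bibitem[Chen et~al.(2014)]{ChenChengWu2014}
Chen, Y.-C., Cheng, M.-Y., and Wu, H.-T. (2014). Non-parametric and adaptive modelling of dynamic periodicity and trend with heteroscedastic and dependent errors. \emph{Journal of the Royal Statistical Society, Series B}, 76:651--682.

\bibitem[Cohen et~al.(1999)]{Cohen1999}
Cohen, L., Loughlin, P., and Vakman, D. (1999). On an ambiguity in the definition of the amplitude and phase of a signal. \emph{Signal Processing}, 79:301--307.

\bibitem[Dahlhaus et~al.(2017)]{Dahlhaus2017}
Dahlhaus, R., Dumont, T., Le~Corff, S., and Neddermeyer, J.~C. (2017). Statistical inference for oscillation processes. \emph{Statistics}, 51:61--83.

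\bibitem[Daubechies et~al.(2011)]{Daubechies2011}
Daubechies, I., Lu, J., and Wu, H.-T. (2011). Synchrosqueezed wavelet transforms: an empirical mode decomposition-like tool. \emph{Applied and Computational Harmonic Analysis}, 30:243--261.

\bibitem[Delaigle and Hall(2016)]{DelaigleHall2016}
Delaigle, A. and Hall, P. (2016). Methodology for non-parametric deconvolution when the error distribution is unknown. \emph{Journal of the Royal Statistical Society, Series B}, 78:231--252.

\bibitem[Gabor(1946)]{Gabor1946}
Gabor, D. (1946). Theory of communication. \emph{Journal of the Institution of Electrical Engineers, Part III}, 93:429--457.

\bibitem[Genton and Hall(2007)]{GentonHall2007}
Genton, M.~G. and Hall, P. (2007). Statistical inference for evolving periodic functions. \emph{Journal of the Royal Statistical Society, Series B}, 69:643--657.

\bibitem[Harvey(1985)]{Harvey1985}
Harvey, A.~C. (1985). Trends and cycles in macroeconomic time series. \emph{Journal of Business and Economic Statistics}, 3:216--227.

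\bibitem[Harvey and Trimbur(2003)]{HarveyTrimbur2003}
Harvey, A.~C. and Trimbur, T.~M. (2003). General model-based filters for extracting cycles and trends in economic time series. \emph{Review of Economics and Statistics}, 85:244--255.

\bibitem[Hayes et~al.(1980)]{Hayes1980}
Hayes, M.~H., Lim, J.~S., and Oppenheim, A.~V. (1980). Signal reconstruction from phase or magnitude. \emph{IEEE Transactions on Acoustics, Speech, and Signal Processing}, 28:672--680.

\bibitem[Kowalski et~al.(2018)]{Kowalski2018}
Kowalski, M., Meynard, A., and Wu, H.-T. (2018). Convex optimization approach to signals with fast varying instantaneous frequency. \emph{Applied and Computational Harmonic Analysis}, 44:89--122.

\bibitem[Kumaresan and Rao(1998)]{KumaresanRao1998}
Kumaresan, R. and Rao, A. (1998). Unique positive FM-AM decomposition of signals. \emph{Multidimensional Systems and Signal Processing}, 9:411--418.

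\bibitem[Lenart(2024)]{Lenart2024}
Lenart, {\L}. (2024). Properties of stationary cyclical processes. arXiv:2405.08907.

\bibitem[Lenart et~al.(2024)]{LKW2024}
Lenart, {\L}., Kwiatkowski, {\L}., and Wr\'oblewska, J. (2024). A Bayesian nonlinear stationary model with multiple frequencies for business cycle analysis. arXiv:2406.02321.

\bibitem[Picinbono(1994)]{Picinbono1994}
Picinbono, B. (1994). On circularity. \emph{IEEE Transactions on Signal Processing}, 42:3473--3482.

\bibitem[Picinbono(1997)]{Picinbono1997}
Picinbono, B. (1997). On instantaneous amplitude and phase of signals. \emph{IEEE Transactions on Signal Processing}, 45:552--560.

\bibitem[Pillai and Meng(2016)]{PillaiMeng2016}
Pillai, N.~S. and Meng, X.-L. (2016). An unexpected encounter with Cauchy and L\'evy. \emph{Annals of Statistics}, 44:2089--2097.

\bibitem[Proietti and Maddanu(2024)]{Proietti2024}
Proietti, T. and Maddanu, F. (2024). Modelling cycles in climate series: the fractional sinusoidal waveform process. \emph{Journal of Econometrics}, 239:105299.

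\bibitem[Schwarz and Van~Bellegem(2010)]{Schwarz2010}
Schwarz, M. and Van~Bellegem, S. (2010). Consistent density deconvolution under partially known error distribution. \emph{Statistics and Probability Letters}, 80:236--241.

\bibitem[Turner and Sahani(2011)]{TurnerSahani2011}
Turner, R.~E. and Sahani, M. (2011). Probabilistic amplitude and frequency demodulation. In \emph{Advances in Neural Information Processing Systems 24}.

\bibitem[Woodward et~al.(1998)]{Woodward1998}
Woodward, W.~A., Cheng, Q.~C., and Gray, H.~L. (1998). A $k$-factor GARMA long-memory model. \emph{Journal of Time Series Analysis}, 19:485--504.

\end{thebibliography}

\end{document}
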